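# A Lower Bound For Riccati Equation Implementation By Positive Definite Matrix Square Roots In Bounded Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The continued fraction for the discrete Riccati equation encloses the solution between matrix bounds which initially differ by a factor $K$. A lower bound is presented for the work needed to narrow this enclosure. The computations considered use linear combinations, transposes, products, inverses, and exact positive definite square roots. Their coefficients and operands, and the inverses of the matrices inverted or rooted, are bounded in norm by $M$. On an explicit example, $k$ products, inverses and roots leave a factor of at least $cK2^{-14k}/(\log M)^2$. Hence, if $\log M\le K^{1/4}$, a constant factor requires on the order of $\log K$ operations, which the doubling algorithm attains without any square root. The same order is necessary when all three coefficient matrices are positive definite. It is also shown that the restriction on $M$ cannot be dropped for the example.

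## I. Introduction

Repperger [1] expanded the positive definite square root as a matrix continued fraction whose convergents are alternately lower and upper bounds. He applied the same construction to the Riccati equation

$$X=\Phi(X),\qquad \Phi(X)=P+A(W+X^{-1})^{-1}A^T,\qquad P>0,\ W>0, \tag{1}$$

and argued for its efficiency by analogy with the scalar square root. This paper asks how much faster such bounds can be obtained when the square root problem is regarded as completely solved.

Let $K$ be the factor between the first two bounds. For the square root, scaled Newton and Zolotarev iterations [2,3] reach a constant factor in $O(\log\log K)$ matrix operations. For (1), the doubling algorithm [4,5,6] uses $O(\log K)$. Square roots might be expected to close this gap, since they solve (1) exactly when $A=I$ [7]. Many closed form matrix bounds for the general equation have also been proposed, e.g. [8,9,10].

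It is shown here that the gap cannot be closed by products, inverses and positive definite roots, unless the computation handles numbers exponentially large in a power of $K$. No lower bound for the Riccati equation with such roots allowed appears to have been published. Scalar lower bounds such as [11] do not apply, because one root solves the scalar equation. The recent bounds of Wang et al. [12] count quantum queries to the data, which is a different resource.

The proof writes each computed matrix as a symbol plus a correction, as in quasi-Toeplitz arithmetic [13,14]. The correction is carried through a root by a resolvent integral, as in the study of low rank updates [15]. The known estimate for square roots [16] multiplies the numerical rank of a correction by logarithmic factors at every root. The main point here is that a logarithm need be paid only once for the whole computation. This is achieved by combining Bézout's inequality, used in complexity theory since Strassen [17], with a valency argument in the spirit of [18]. A bound on conditioning has served as a hypothesis for other lower bounds, e.g. [19].

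The paper has four parts. Part I gives the cases which square roots accelerate. Part II defines the computations and recalls the upper bound. Part III gives the lower bound. Part IV applies it to positive definite coefficients and to nonsymmetric roots, and examines the restriction on the size of the numbers. The longer proofs are in the appendices.

## II. Part I: A Motivation From The Square Root

For symmetric matrices, $Y\le X$ means that $X-Y$ is positive semidefinite. Norms are spectral norms unless marked, and logarithms in the bounds are to base 2.

**Definition: "Bracket."** A symmetric matrix $Y$ is a bracket of ratio $\gamma\ge1$ for $X>0$ if

$$Y\le X\le\gamma Y. \tag{2}$$

A lower bound within a factor $\gamma$ of $X$ is a bracket. So is an upper bound within that factor, after division by $\gamma$.

**Example (1):** Let $Y$ commute with $S>0$ and be a bracket of ratio $\gamma$ for $S^{1/2}$. The scaled Newton step is

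$$Y_+=(\gamma Y+SY^{-1})/(1+\gamma).$$

On $1/\gamma\le t\le1$, the function $\gamma t+1/t$ lies between $2\sqrt\gamma$ and $1+\gamma$. Hence $Y_+$ is a bracket of ratio $(1+\gamma)/(2\sqrt\gamma)\le\sqrt\gamma$. A ratio $K>2$ is therefore reduced to 2 in $\lceil\log\log K\rceil$ steps.

**Example (2):** Let $A=aI$ in (1), and put $S=W^{1/2}PW^{1/2}$ and $C=S+(a^2-1)I$. Substitution shows that

$$X=\tfrac12W^{-1/2}\big[C+(C^2+4S)^{1/2}\big]W^{-1/2}.$$

Thus two roots give the exact solution for all $P$ and $W$. Theorem 4 will show that the situation changes as soon as $A$ has two distinct eigenvalues.

## III. Part II: Computations With Exact Square Roots

**Definition: "Computation."** Initially the real $n\times n$ matrices $I,A,A^T,P,W$ are available. A *combination* is a real linear combination of available matrices. An *operand* of width $b$ is a $b\times b$ block matrix whose blocks are combinations. A step of width $b$ forms one of the following:

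1. the product of two operands;
2. the inverse of a nonsingular operand;
3. the positive definite square root of a symmetric positive definite operand.

The $b^2$ blocks of the result and their transposes become available, and the step has *cost* $b^2$. Combinations cost nothing. The output is a combination.

**Definition: "Range."** A computation has range $M$ if $M$ bounds the norms of the data, the moduli of all coefficients, the norms of all operands, and the norms of the inverses of the operands in steps of types 2 and 3.

The steps and coefficients may be chosen with full knowledge of the data. Branching is therefore covered, and so is scaling by norms, traces, determinants or eigenvalues. Polar factors and geometric means have bounded cost.

Entrywise operations, triangular factorizations, full eigendecompositions, and constant matrices other than multiples of $I$ are not covered. The results count matrix operations and are not bounds on scalar arithmetic.

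The convergents of [1] are

$$R_0=P,\qquad R_1=P+AW^{-1}A^T,\qquad R_{j+2}=\Phi(R_j). \tag{3}$$

Denote $K=\lambda_{\max}(R_0^{-1}R_1)$, and assume $K>1$. Theorem 1 is included for comparison. Part (a) is a form of the contraction estimate of Liverani and Wojtkowski [20], and part (b) is the doubling algorithm.

**Theorem 1:**

(a) Equation (1) has a unique solution $X>0$, and for $N\ge1$,

$$R_{2N-2}\le X\le R_{2N-1}\le\Big(1+\frac{K-1}{N^2}\Big)R_{2N-2}.$$

(b) A computation of cost $9j$ gives a bracket of ratio $1+(K-1)4^{-j}$. Its range is bounded, independently of $j$ and $n$, by a polynomial in $\|A\|$, $\|P^{\pm1}\|$ and $\|W^{\pm1}\|$.

The proof is given in Appendix A.

## IV. Part III: The Lower Bound

**Example (3):** Let $m\ge2$ and $n=2m$. Let $Z$ be the shift $Ze_j=e_{j+1}$, with the convention $e_0=e_{n+1}=0$. Let $E=e_{m+1}e_{m+1}^T$, and take

$$A=Z,\qquad P=I+m^2E,\qquad W=m^{-2}I. \tag{4}$$

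Then $K=1+m^2$. The solution is diagonal, with

$$x_1=1,\qquad x_j=P_{jj}+(m^{-2}+x_{j-1}^{-1})^{-1}.$$

For $2\le j\le m$ this gives $x_j\le1+x_{j-1}$. Also $x_{m+1}\ge m^2$, and $x_j^{-1}\le m^{-2}+x_{j-1}^{-1}$ for all $j\ge 2$. Hence

$$x_j\le j,\qquad x_{m+j}\ge m^2/j\qquad(1\le j\le m). \tag{5}$$

The solution is small at the start of the first half and large at the start of the second. Theorem 2 states that a short computation fails to distinguish these two places on some pair of vectors.

**Theorem 2:** There is an absolute constant $c_0$ with the following property. Let $Y$, symmetric or not, be computed from (4) at cost at most $k$, where $k\ge1$, and in range $M$. Then there is a positive integer

$$N\le c_0\,2^{7k}\log M$$

such that, if $N\le m$, some unit vectors $v,v'\in\mathbb C^n$, supported on $\{1,\dots,N\}$ and $\{m+1,\dots,m+N\}$ respectively, satisfy

$$|v^*Yv-v'^*Yv'|\le1/M. \tag{6}$$

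The proof is given in Appendix B. The main result follows from it.

**Theorem 3:** If a computation of cost at most $k$, where $k\ge1$, and of range $M$ gives a bracket of ratio $\gamma$ for Example (3), then

$$\gamma\ge\frac{c\,K}{2^{14k}(\log M)^2}, \tag{7}$$

where $c>0$ is an absolute constant.

**Proof:** Take $N$ from Theorem 2. If $N\le m$, then (2), (5) and (6) give

$$m^2/N\le v'^*Xv'\le\gamma\,v'^*Yv'\le\gamma(v^*Xv+1)\le\gamma(N+1).$$

Thus $\gamma\ge m^2/(2N^2)$. This also holds if $N>m$, since $\gamma\ge1$. Q.E.D.

Three consequences for Example (3) are noted.

- In a range polynomial in $K$, a formula with a fixed number of steps has ratio at least of order $K/(\log K)^2$. It improves on the initial pair $R_0,R_1$ by at most a squared logarithm.
- If $\log M\le K^{1/4}$, any fixed ratio requires $k\ge\frac1{28}\log K-O(1)$. Theorem 1 reaches ratio 2 at cost $\frac92\log K+O(1)$ in polynomial range. Doubling is therefore optimal up to a constant factor among these computations.
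- Without any assumption on $M$, a fixed ratio requires $14k+2\log\log M\ge\log K-O(1)$.

## V. Part IV: Application To Positive Definite Coefficients And To Nonsymmetric Roots

The Riccati theorem of [1] assumes $A>0$, which fails in (4). The lower bound persists under that assumption.

**Theorem 4:** For each $m\ge2$ there is an equation (1) of order $4m$ with

$$\hat A=\begin{bmatrix}2I&0\\0&I\end{bmatrix},\qquad \hat P>0,\qquad \hat W>0,$$

such that $\|\hat P^{\pm1}\|$ and $\|\hat W^{\pm1}\|$ are $O(m^4)$, and its initial ratio $\hat K$ is within a factor $9/4$ of $1+m^2$. Every bracket for its solution computed at cost at most $k$, where $k\ge1$, and in range $M$ has

$$\gamma\ge\frac{c'\hat K}{2^{56k}(\log M)^2},$$

where $c'>0$ is an absolute constant.

The proof is given in Appendix C.

Theorem 2 also separates the positive definite root from the principal root of a general matrix. Let

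$$C=(I-Z)(I+Z)^{-1},\qquad D=2(I+Z)^{-1}E(I+Z)^{-T},\qquad S=\begin{bmatrix}C^2&D\\0&(C^T)^2\end{bmatrix}.$$

Since $\|(I\pm Z)^{-1}\|\le n$, the condition number of $S$ is bounded by a polynomial in $m$.

**Theorem 5:** Suppose a computation starting from $I,S,S^T$ has cost at most $k$ and range $M\ge m$. If its output is within $1/3$ in norm of the principal root $S^{1/2}$, then $2^{28k}\log M\ge c''m$ for an absolute constant $c''>0$.

**Proof:** Let $\Pi$ be the projection on the last $m$ coordinates of $\mathbb R^n$. Then

$$(I+Z)(C\Pi+\Pi C^T)(I+Z)^T=2(\Pi-Z\Pi Z^T)=2E.$$

Hence $\begin{bmatrix}C&\Pi\\0&C^T\end{bmatrix}$ has square $S$. Its eigenvalues all equal 1, so it is the principal root.

The blocks of $S$ are obtained from (4) at bounded cost and in range polynomial in $m$. A step of width $b$ in order $2n$ is a step of width $2b$ in order $n$. The upper right block of the output is therefore computed from (4) at cost $4k+O(1)$ and in a range $M'$ with $5\le M'\le M^{O(1)}$.

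This block $Y$ satisfies $\|Y-\Pi\|\le1/3$. For unit vectors supported as in Theorem 2, the left side of (6) is then at least $1/3>1/M'$. Hence $N>m$, which gives the assertion. Q.E.D.

## VI. The Role Of The Range

The factor $\log M$ in (7) reflects a real property of exact roots.

**Theorem 6:** For all sufficiently large $m$, Example (3) has a bracket of ratio 7 which is computed at a cost bounded by an absolute constant, in range $2^{O(m^3)}$.

The proof is given in Appendix D. For ratio 7, the least value of $k+\log\log M$ on this example thus has order $\log K$. Theorem 1 attains this order with a small range, and Theorem 6 attains it with a bounded cost.

## VII. Summary and Conclusions

Bounds for the positive definite square root can be narrowed to a constant factor in $O(\log\log K)$ matrix operations. For the Riccati equation, computations of the type in Section III with $\log M\le K^{1/4}$ need on the order of $\log K$ operations in the worst case. This holds even with exact positive definite roots and positive definite coefficients.

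The constants in the exponents have not been optimized, and the cost of driving the ratio toward 1 has not been determined. It also remains open whether some other family of data requires order $\log K$ operations with no restriction on the range.

## Appendix A

Define $\theta>0$ by $\coth^2\theta=K$. Then $\sinh^2\theta\,AW^{-1}A^T\le P$.

**Lemma (1):** If $X,Y>0$, $a>0$ and $Y\le\coth^2(a)X$, then $\Phi(Y)\le\coth^2(a+\theta)\Phi(X)$.

**Proof:** Put $\lambda=\coth^2a$ and $\mu=\coth^2(a+\theta)$. For $y>0$, the Cauchy–Schwarz inequality gives

$$\frac{\lambda}{\lambda+y}\le\frac{(\sqrt\lambda-\sqrt\mu)^2}{\lambda-1}+\frac{\mu}{1+y}=(\mu-1)\sinh^2\theta+\frac{\mu}{1+y}.$$

Applying this to the eigenvalues of $W^{-1/2}X^{-1}W^{-1/2}$ yields

$$(W+X^{-1}/\lambda)^{-1}\le(\mu-1)\sinh^2\theta\,W^{-1}+\mu(W+X^{-1})^{-1}.$$

Since $\Phi$ is monotone, $\Phi(Y)\le\Phi(\lambda X)\le\mu\Phi(X)$. Q.E.D.

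**Proof of Theorem 1:** Every value of $\Phi$ lies between $R_0$ and $R_1$. By monotonicity the even convergents increase, the odd convergents decrease, and every positive definite solution lies between them. Lemma (1) gives $R_{2N-1}\le\coth^2(N\theta)R_{2N-2}$. The two limits therefore agree and form the unique solution. Since $\sinh N\theta\ge N\sinh\theta$, part (a) follows.

For (b), the doubling identity [4,5] states that $\Phi\circ\Phi$ has the form (1) with

$$A_+=ATA,\quad P_+=P+ATPA^T,\quad W_+=W+A^TWTA,\quad T=(I+PW)^{-1}.$$

This takes eight products and one inverse. After $j$ repetitions, with $N=2^j$, letting the argument tend to zero and to infinity gives

$$P_j=R_{2N-2},\qquad P_j+A_jW_j^{-1}A_j^T=R_{2N-1}.$$

Thus $P_j$ is the required bracket, and $P\le P_j\le R_1$.

The formulas are unchanged under $(A,P,W)\mapsto(A^T,W,P)$, so $W\le W_j\le W+A^TP^{-1}A$. Finally $\|A_j\|^2\le\|R_1\|\|W_j\|$ and $(I+P_jW_j)^{-1}=(P_j^{-1}+W_j)^{-1}P_j^{-1}$. These relations bound the range. Q.E.D.

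## Appendix B

Fix a computation as in Theorem 2, and note that $M\ge\|P\|\ge5$. Put

$$p=2^{2k+1},\qquad r=\frac1{400k^2p^3},\qquad Q=8k^2M.$$

The computation will be repeated with the shift replaced by a complex variable $z$. Lemma (2) finds one disc on which all steps of this scalar computation vary slowly. Lemmas (3) and (4) connect it with the matrices.

**The scalar equations.** Introduce unknowns $z,w$ with $zw=1$. Assign to $I,Z,Z^T,P,W$ the *formal symbols* $1,z,w,1,m^{-2}$.

If $Y_j$ is an operand of width $b$, then $Y_j^T$ is also an operand, obtained by transposing the array and each available matrix in it. Substituting formal symbols in $Y_j$ and $Y_j^T$ gives $b\times b$ matrices $F_j$ and $F_j'$, whose entries are affine in the unknowns.

Each step introduces two $b\times b$ matrices $F,F'$ of new unknowns. Their entries are the formal symbols of the blocks of the result and of its transpose. The step also introduces $2b^2$ equations:

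$$\begin{array}{lll}
\text{product:}&F=F_1F_2,&F'=F_2'F_1';\\
\text{inverse:}&F_1F=I,&F_1'F'=I;\\
\text{root:}&F^2=H,&F'=F,\quad\text{where }H=\tfrac12(F_1+F_1').
\end{array} \tag{B.1}$$

Let $V_i$ be the complex solution set after $i$ steps. It is defined by at most $2k+1$ equations of degree at most two, with one more unknown than equations.

The matrices $F_j,F_j'$ of step $i+1$, or $H$ in the case of a root, are its *formal operands*. Their entries and the nonleading coefficients of their characteristic polynomials are the *tests* on $V_i$. A step has at most $4(b^2+b)\le8b^2$ tests. In all there are at most $8k$ tests, each of degree at most $k$.

For a disc $\Delta$ with center $z_0$, a *regular branch* of $V_i$ is a holomorphic map $h:\Delta\to V_i$ with two properties. Its $z$ coordinate is the identity, and the Jacobian of the equations in the other unknowns is nonsingular at $h(z_0)$.

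**Lemma (2):** There is a disc $\Delta=\{|z-z_0|<r\}$ with $|z_0|=1$ on which every test $\phi$, evaluated along any regular branch of its $V_i$, satisfies

$$|\phi(z)-\phi(z')|\le\tfrac12|\phi(z')|\qquad(z,z'\in\Delta). \tag{B.2}$$

**Proof:** Bézout's inequality [21] bounds the sum of the degrees of the irreducible components of an affine algebraic set by the product of the degrees of its equations. For $V_i$ this sum is at most $p$.

Consider a one-dimensional component of degree $e$ on which $z$ is not constant. Let $\mathcal C$ be the compact Riemann surface which normalizes its projective closure. Its genus $g$ is at most $(e-1)(e-2)/2$, and it has at most $e$ points at infinity. A polynomial of degree $j$ is either constant on $\mathcal C$ or takes each value at most $je$ times. By the Riemann–Hurwitz formula, $z$ has at most $2g-2+2e\le e^2-e$ ramification points.

Let $\Sigma$ consist of the finite values of $z$ at the ramification points, at the points at infinity, and at the zeros of those tests which do not vanish identically on $\mathcal C$. The union is taken over all such components of all the $V_i$ which precede a step. Since $8k\le p$,

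$$|\Sigma|\le kp^2+8k\cdot kp\le2kp^2.$$

Put $R=1/(3kp^2)$. The open discs of radius $R$ about the $3kp^2$-th roots of unity are disjoint. One of them misses $\Sigma$. Call it $D$, and call its center $z_0$.

Now let $h$ be a regular branch. By the implicit function theorem, $V_i$ is a smooth curve near $h(z_0)$, parametrized by $z$. The germ of $h$ therefore lifts to one of the surfaces $\mathcal C$. Over $D$ the map $z$ is a trivial covering without points at infinity, so this germ extends holomorphically to $D$. The extension agrees with $h$ on $\Delta$.

A constant test satisfies (B.2). Any other test $\phi$ has no zero in $D$ and takes each value there at most $kp$ times. Write $\phi=e^\psi$ on $D$. The image of $\psi$ contains no disc of radius greater than $\pi kp$, because such a disc contains $kp+1$ points congruent modulo $2\pi i$.

Bloch's theorem [22] states that the image under a holomorphic $\psi$ of a disc of radius $\rho$ about $z$ contains a disc of radius $\rho|\psi'(z)|/4$. Taking $\rho=R/2$ gives

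$$|\psi'(z)|\le8\pi kp/R=24\pi k^2p^3\qquad(z\in\Delta).$$

Thus $|\psi(z)-\psi(z')|\le48\pi/400<\ln(3/2)$ on $\Delta$, which implies (B.2). Q.E.D.

**The vectors.** Put

$$d=\lceil(8k+6)\log Q\rceil,\qquad L=kd+1,\qquad N=2600k^2p^3(L+1).$$

Then $N=O(k^52^{6k}\log M)$, so $N$ has the size stated in Theorem 2. Assume $N\le m$.

Since $Nr/(2\pi)\ge L+1$, there are distinct $N$-th roots of unity $\zeta_1,\dots,\zeta_L$ within $r/2$ of $z_0$. They will be called *nodes*. For $a\in\{0,m\}$ define

$$u_a(\zeta)=N^{-1/2}\sum_{j=0}^{N-1}\zeta^{-j}e_{a+1+j},\qquad U_a(\zeta)=I_b\otimes u_a(\zeta).$$

For fixed $a$, the vectors $u_a(\zeta_\ell)$ are orthonormal.

A matrix $Y$ of order $bn$ is said to have the *symbol* $F$ with *remainder at most* $B$ if $F$ is holomorphic on $\Delta$ and

$$YU_a(\zeta)=U_a(\zeta)F(\zeta)+G_a(\zeta) \tag{B.3}$$

at every node and for both $a$. Here $G_a$ is holomorphic on $\Delta$, with $\|G_a\|\le B$ throughout $\Delta$. The same $F$ is required for both values of $a$. Each entry of $F$ is then a symbol of the corresponding block of $Y$, with remainder at most $B$.

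**Lemma (3):** Let $b\le k$, and let $Y$ have symbol $F$ with remainder at most $Q^{4k+2}$. Put $\eta=1/(2M)$. Then:

(a) At some node, $\|F(\zeta)\|\le\|Y\|+\eta$.

(b) At some node, $\sigma_{\min}(F(\zeta))\ge\sigma_{\min}(Y)-\eta$.

(c) If $Y$ and all $F(\zeta_\ell)$ are Hermitian, then at some node $\lambda_{\min}(F(\zeta))\ge\lambda_{\min}(Y)-\eta$.

(d) If $b=1$, there are vectors $v,v'$ as in Theorem 2.

**Proof:** Let $\xi_1,\dots,\xi_L\in\mathbb C^b$ be any unit vectors. Since $bd<L$, there is a unit vector $\alpha\in\mathbb C^L$ with

$$\sum_\ell\alpha_\ell(\zeta_\ell-z_0)^q\xi_\ell=0\qquad(0\le q<d).$$

Then $v_a=\sum_\ell\alpha_\ell U_a(\zeta_\ell)\xi_\ell$ is a unit vector.

In $\sum_\ell\alpha_\ell G_a(\zeta_\ell)\xi_\ell$, the first $d$ Taylor terms of $G_a$ at $z_0$ cancel. By Cauchy's estimate, the rest of the series has norm at most $2^{1-d}Q^{4k+2}$ at each node. Using $L\le k2^d$ and $2^{d/2}\ge Q^{4k+3}$ gives

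$$\Big\|Yv_a-\sum_\ell\alpha_\ell U_a(\zeta_\ell)F(\zeta_\ell)\xi_\ell\Big\|\le\sqrt L\,2^{1-d}Q^{4k+2}\le\frac{2\sqrt k}{Q}\le\eta.$$

By orthonormality,

$$\Big|\,\|Yv_a\|-\Big(\sum_\ell|\alpha_\ell|^2\|F(\zeta_\ell)\xi_\ell\|^2\Big)^{1/2}\Big|\le\eta, \tag{B.4}$$

$$\Big|v_a^*Yv_a-\sum_\ell|\alpha_\ell|^2\,\xi_\ell^*F(\zeta_\ell)\xi_\ell\Big|\le\eta. \tag{B.5}$$

For (a) and (b), use (B.4) with right singular vectors for the largest and the smallest singular values respectively. For (c), use (B.5) with eigenvectors for the smallest eigenvalues. For (d), take all $\xi_\ell=1$, and put $v=v_0$ and $v'=v_m$. The sum in (B.5) does not depend on $a$, so (6) follows. Q.E.D.

**Lemma (4):** Let $k_i$ be the cost of the first $i$ steps. There is a regular branch of $V_i$ on $\Delta$ along which:

(a) the formal symbol of each available matrix is a symbol of that matrix, with remainder at most $Q^{4k_i+1}$;

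(b) for $|z|=1$, the symbols of an available matrix and of its transpose are complex conjugates.

**Proof:** The proof is by induction on $i$. For $i=0$ take $w=1/z$. At a node,

$$Zu_a=\zeta u_a+\zeta N^{-1/2}(e_{a+N+1}-e_{a+1}),$$

$$Z^Tu_a=\zeta^{-1}u_a+N^{-1/2}(e_a-e_{a+N}).$$

Also $Pu_0=u_0$ and $Pu_m=u_m+m^2N^{-1/2}e_{m+1}$, while $I$ and $W$ have no remainder. These remainders are constant or linear in $\zeta$, and have norm at most $M$ on $\Delta$.

Assume the result after $i$ steps. Put $B=Q^{4k_i+1}$, and let the next step have width $b$. At most $2k+5\le7k$ matrices are available. Hence each operand $Y_j$ has the symbol $F_j$, with a remainder $G_j$ of norm at most $7kbMB\le QB$. The index $a$ is omitted from now on.

The same holds for $Y_j^T$ and $F_j'$. In a root step $Y_1=Y_1^T$, so averaging shows that $H$ is a symbol of $Y_1$ with the same bound. Lemma (3) applies to all these matrices and to their blocks.

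By Lemma (3a), each entry of a formal operand has modulus at most $M+\eta$ at some node. By (B.2) its modulus is at most $2M$ on $\Delta$. Every formal operand therefore has norm at most $2bM\le Q$ on $\Delta$.

*Product.* The matrix $Y_1Y_2$ has symbol $F_1F_2$ and remainder $Y_1G_2+G_1F_2$. The norm of this remainder is at most $Q^3B$.

*Inverse.* By Lemma (3b), $\sigma_{\min}(F_1)\ge1/(2M)\ge1/Q$ at some node. By (B.2), $|\det F_1|\ge\frac12Q^{-b}$ on all of $\Delta$. Hence

$$\|F_1^{-1}\|\le\|F_1\|^{b-1}/|\det F_1|\le Q^{2b}.$$

The matrix $Y_1^{-1}$ has symbol $F_1^{-1}$ and remainder $-Y_1^{-1}G_1F_1^{-1}$, of norm at most $Q^{2b+2}B$.

In both cases the transposed result is treated in the same way, and (b) is preserved.

*Root.* By (b), $H$ is Hermitian for $|z|=1$. By Lemma (3c), $H(\zeta)\ge Q^{-1}I$ at some node $\zeta$. All coefficients of $\det(sI+H(\zeta))$ are therefore positive. Applying (B.2) to each coefficient gives, for $s\ge0$ and $z\in\Delta$,

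$$|\det(sI+H(z))|\ge\tfrac12\det(sI+H(\zeta))\ge\tfrac12(s+Q^{-1})^b.$$

Thus $H(z)$ has no eigenvalue on $(-\infty,0]$, and

$$\|(sI+H(z))^{-1}\|\le\frac{2(s+Q)^{b-1}}{(s+Q^{-1})^b}\le\frac{2Q^{2b-2}}{s+Q^{-1}}.$$

Take for $F=F'$ the principal root

$$H^{1/2}=\frac1\pi\int_0^\infty s^{-1/2}\big[I-s(sI+H)^{-1}\big]\,ds.$$

It is holomorphic on $\Delta$. It is Hermitian for $|z|=1$, so (b) is preserved.

The same integral represents $Y_1^{1/2}$. If $G_1$ is the remainder belonging to $H$, subtraction gives (B.3) for $Y_1^{1/2}$ and $F$, with

$$G(z)=\frac1\pi\int_0^\infty s^{1/2}(sI+Y_1)^{-1}G_1(z)(sI+H(z))^{-1}\,ds.$$

Since $Y_1\ge Q^{-1}I$, this integral converges uniformly on $\Delta$, and

$$\|G\|\le2Q^{2b-1}B\cdot\frac1\pi\int_0^\infty\frac{s^{1/2}\,ds}{(s+Q^{-1})^2}=Q^{2b-1/2}B.$$

In all three cases the new remainder is at most $Q^{4b^2}B$, which proves (a).

The Jacobian of the enlarged system is block triangular. Its new diagonal blocks are identities, multiplications by the invertible matrices $F_1$ and $F_1'$, or the map $J\mapsto FJ+JF$. The last is invertible because a principal root has its spectrum in the open right half plane. The enlarged branch is therefore regular. Q.E.D.

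**Proof of Theorem 2:** By Lemma (4), the output has a symbol with remainder at most $7kMQ^{4k+1}\le Q^{4k+2}$. Lemma (3d) gives the required vectors. Q.E.D.

## Appendix C

Theorem 4 is proved by embedding Example (3), whose data and solution are still denoted by $Z,P,W,X$. Put

$$T=\begin{bmatrix}I&I\\2I-Z&I-Z\end{bmatrix},\qquad T^{-1}=\begin{bmatrix}Z-I&I\\2I-Z&-I\end{bmatrix}.$$

Both have norm less than 4. The matrix $\tilde A=T\hat AT^{-1}$ has norm at most 32, and its upper left block is $Z$. With $\lambda=10^4m^4$, define

$$\tilde P=\operatorname{diag}(P,\lambda I),\qquad\tilde W=\operatorname{diag}(W,\lambda I),$$

$$\hat P=T^{-1}\tilde PT^{-T},\qquad\hat W=T^T\tilde WT.$$

The two equations are congruent. Their solutions satisfy $\tilde X=T\hat XT^T$, and they have the same initial ratio $\hat K$. The norm bounds in Theorem 4 follow from the definitions.

**Lemma (5):** The ratio $\hat K$ is within a factor $9/4$ of $K$, and $X/30\le\tilde X_{11}\le30X$.

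**Proof:** Let $A_0=\operatorname{diag}(Z,0)$. Let $\Phi_0$ and $\tilde\Phi$ be the maps (1) with coefficients $\tilde P,\tilde W$ and with $A_0$ and $\tilde A$ respectively. The first has solution $X_0=\operatorname{diag}(X,\lambda I)$ and initial ratio $K$.

Estimating the three nonzero blocks gives

$$\|\tilde P^{-1/2}(\tilde A-A_0)\tilde W^{-1/2}\|\le96m\lambda^{-1/2}<1/m.$$

For $Y>0$, the number $(x^T\Phi_0(Y)x)^{1/2}$ is the length of the vector

$$\big(\tilde P^{1/2}x,\ (\tilde W+Y^{-1})^{-1/2}A_0^Tx\big).$$

Replacing $A_0$ by $\tilde A$ changes this length by at most $\|\tilde P^{1/2}x\|/m$. Both lengths are at least $\|\tilde P^{1/2}x\|$. With $\beta=(1+1/m)^2\le9/4$, it follows that

$$\beta^{-1}\Phi_0(Y)\le\tilde\Phi(Y)\le\beta\Phi_0(Y).$$

Letting $Y=tI$ tend to infinity proves the statement about $\hat K$.

Both maps are monotone and satisfy $\Phi(tY)\le t\Phi(Y)$ for $t\ge1$. They have the same $R_0$. By induction their convergents $R_{2m}$ are within a factor $\beta^m<7.5$ of each other. By Theorem 1(a), each of these convergents is a bracket of ratio 4 for its own solution. Hence $X_0/30\le\tilde X\le30X_0$. Q.E.D.

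**Proof of Theorem 4:** Let $\hat Y$ be the computed bracket. By Lemma (5),

$$Y=\tfrac1{30}(T\hat YT^T)_{11}=\tfrac1{30}(\hat Y_{11}+\hat Y_{12}+\hat Y_{21}+\hat Y_{22})$$

is a bracket of ratio $900\gamma$ for $X$.

The blocks of $\hat P$ and $\hat W$ are obtained from (4) by four products of width two. Each subsequent step doubles its width when it is read in order $n$. Thus $Y$ has cost at most $4k+16$. Since $M\ge\|\hat W\|\ge\lambda/16$, the range is at most $64M$. Theorem 3 now gives the stated bound. Q.E.D.

## Appendix D

Theorem 6 is proved by using roots to extract the diagonal part of a matrix. All implied constants are absolute.

For $H>0$ and symmetric $C$, let $\mathcal L_H(C)$ be the solution $Y$ of $HY+YH=C$. If $\tau>0$ and $H^2+\tau C>0$, the matrix

$$D=\big[(H^2+\tau C)^{1/2}-H\big]/\tau$$

satisfies $(H+\tau D)D+DH=C$. In the Frobenius norm this gives $\|D\|_F\le\|H^{-1}\|\|C\|_F$. Since $HD+DH=C-\tau D^2$,

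$$\|D-\mathcal L_H(C)\|_F\le\tau\|H^{-1}\|^3\|C\|_F^2. \tag{D.1}$$

Thus $\mathcal L_H(C)$ can be approximated at cost two. The range is polynomial in $\|H^{\pm1}\|$, $\|C\|_F$ and the reciprocal of the error.

Put $\mu=2^{-2n^2}$, $\delta=\mu^2$, and $\Omega=\operatorname{diag}(1,\delta,\dots,\delta^{n-1})$.

**Lemma (6):** A symmetric $H$ with $\mu\Omega^2\le H\le\mu^{-1}\Omega^2$ can be computed at bounded cost and in range $2^{O(n^3)}$.

**Proof:** Note that $e_1e_1^T=I-ZZ^T$. Let

$$H_0=\mathcal L_{I-\delta(Z+Z^T)}(2e_1e_1^T).$$

The matrix $C_\delta=\Omega^{-1}H_0\Omega^{-1}$ solves

$$C_\delta=e_1e_1^T+\tfrac12(JC_\delta+C_\delta J^T),\qquad J=Z+\delta^2Z^T.$$

When $J$ is replaced by $Z$, the solution $C_0$ has entries $2^{-i-j}\binom{i+j}{i}$ for $0\le i,j<n$. The Pascal matrix is positive definite with determinant 1. Hence $C_0>0$ and $\det C_0=2^{-n(n-1)}$. Since $\|C_0\|\le n\le 2^n$, it follows that $\lambda_{\min}(C_0)\ge4^n\mu$.

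The map $C\mapsto\frac12(ZC+CZ^T)$ has norm at most 1, and its $2n$-th power is zero. Therefore

$$\|C_\delta-C_0\|\le2n\delta^2\|C_\delta\|,$$

and so $\|C_\delta-C_0\|\le4n^2\delta^2$. Thus $2\mu\Omega^2\le H_0\le(2\mu)^{-1}\Omega^2$. It remains to approximate $H_0$ within $\mu\delta^{2n}$ by (D.1). Q.E.D.

**Lemma (7):** For this $H$ and symmetric $C$, the matrix $\mathcal L_H(2H^{1/2}CH^{1/2})$ is within $O(n\mu)\|C\|$ of the diagonal part of $C$.

**Proof:** Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $H$, with orthonormal eigenvectors $q_j$. The minimax principle gives

$$\mu\delta^{2j-2}\le h_j\le\mu^{-1}\delta^{2j-2}.$$

For $i<j$, the inequality $\mu\delta^{2i-2}|(q_j)_i|^2\le h_j$ gives $|(q_j)_i|\le\mu$. The same argument for $H^{-1}$ treats $i>j$. With suitable signs, the eigenvector matrix is therefore within $O(n\mu)$ of $I$.

In the eigenvector basis, the stated map multiplies entry $(i,j)$ by $2\sqrt{h_ih_j}/(h_i+h_j)$. This equals 1 for $i=j$ and is at most $2\mu$ otherwise. Q.E.D.

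**Proof of Theorem 6:** Let $V=(I-Z)^{-1}$. The diagonal parts of $VV^T$ and $VEV^T$ are $\Lambda=\operatorname{diag}(1,\dots,n)$ and the projection $\Pi$ on the last $m$ coordinates. By Lemmas (6) and (7) and by (D.1), the matrix

$$Y_0=(I-\Pi)\Lambda+m^2\Pi(\Lambda-m\Pi)^{-1}=\operatorname{diag}\Big(1,\dots,m,\frac{m^2}1,\dots,\frac{m^2}m\Big)$$

can be approximated within $n^{O(1)}\mu$, at bounded cost and in range $2^{O(n^3)}$.

It remains to compare $Y_0$ with $X$. For $2\le j\le m$, the recursion gives $x_j\ge1+x_{j-1}-x_{j-1}^2/m^2$. With (5) this yields

$$x_j\ge j-j^3/(3m^2)\ge2j/3.$$

Next, $x_{m+1}\le1+m^2+m\le4m^2$. For $1\le j<m$, Theorem 1(a) applied to the scalar data $A=P=1$, $W=m^{-2}$ gives

$$x_{m+1+j}\le R_{2j-1}\le(1+m^2/j^2)\,j\le4m^2/(j+1).$$

Together with (5), these inequalities show that $\frac23Y_0\le X\le4Y_0$. Since $Y_0\ge I$ and $n^{O(1)}\mu\to0$, the symmetric part of the approximation, multiplied by $3/5$, is a bracket of ratio 7 for large $m$. Q.E.D.
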